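# Decoupled neural network training with verified weight prediction: sublinear dependence on the loss gap under bounded gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled training with re-computation and weight prediction (DTRP) runs the $K$ modules of a network in parallel. Its convergence theorem assumes gradients bounded by $M$, smoothness with constant $L$, and a zero-mean re-computation error. For an initial loss gap $\Delta$, it gives an $\epsilon$-critical point in $O(K^2M^2L\Delta/\epsilon^4)$ iterations. We keep the DTRP schedule but replace the update rule and the predictor, so that long-range weight predictions are tested and used to skip parts of the training run. With i.i.d. batches, bounded gradients, mean-square smoothness and known problem constants, the new method needs

$$O\Big(\Big[\Big(K+\frac M\epsilon\Big)\frac{L\Delta}{\epsilon^2}+\frac{M^2}{\epsilon^2}\Big]\exp\Big(-c\,\frac{\epsilon}{M}\sqrt{\ln\frac{L\Delta}{\epsilon^2}}\Big)\Big)$$

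iterations for $\epsilon\le\min\{M,\sqrt{L\Delta}\}$. For fixed $K,M,\epsilon$ this is $o(L\Delta)$. Without smoothness, it finds a Goldstein $(\delta,\epsilon)$-critical point in $o(\Delta/\delta)$ iterations. To our knowledge, these are the first dimension-free bounds for either problem that are sublinear in the loss gap. In the smooth case the exponential factor beats a constant only when $\ln(L\Delta/\epsilon^2)\gg M^2/\epsilon^2$. Some such restriction is necessary: we prove that zero-respecting methods cannot be sublinear when $M/\epsilon\ge C\ln(L\Delta/\epsilon^2)$.

## 1 Introduction

In back-propagation (BP), each layer waits for its neighbours. Decoupled learning avoids most of this waiting by letting the modules of a network work on different batches. Early methods use delayed gradients [2, 4], replayed features [3] or stale parameters [5]. The DTRP method of Peng et al. [1] saves memory by storing only module inputs and repeating the forward pass later. The weights change between the two passes, so DTRP predicts them, as do other pipeline methods [7].

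The analysis in [1] assumes that the remaining mismatch has mean zero. It bounds the expected squared gradient norm after $T$ iterations by $O(KM\sqrt{L\Delta/T})$. Here we read the gradient constant of [1] as a bound $M^2$ on the squared norm and omit the mismatch variance. The predictor brings no gain in this bound.

More is now known. Ilin and Richtárik [8] prove a $T^{-1/2}$ rate for a randomized model of PipeDream, and Maranjyan et al. [9] analyse pipelines under a Kurdyka–Łojasiewicz condition. Variance reduction lowers the cost from $\epsilon^{-4}$ to $\epsilon^{-3}$ [10] and has been extended to delayed and parallel gradients [11, 12]. For nonsmooth losses, Zhang et al. [13] gave finite-time guarantees for $(\delta,\epsilon)$-critical points, and Cutkosky, Mehta and Orabona [14] reached $O(M^2\Delta/(\delta\epsilon^3))$.

All dimension-free guarantees that we know for these smooth and nonsmooth classes grow at least linearly in $\Delta$, and there are linear lower bounds [14–16]. However, the gradients of the hard instances grow with $\Delta$. Those lower bounds therefore do not apply when $M$ is fixed and $L\Delta$, or $\Delta/\delta$, is large. Sublinear bounds are known in fixed dimension [17].

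We show that weight prediction beats linear growth in every dimension. Our contributions are as follows.

- We propose decoupled training with verified prediction (DTVP). It uses the schedule and input buffers of DTRP, and its re-computation is exact.
- We prove that, for a Lipschitz loss, tested predictions can skip all but a vanishing fraction of a long descent run (Theorem 1).
- Under bounded gradients, we obtain iteration bounds that are sublinear in $L\Delta$ for mean-square smooth losses and in $\Delta/\delta$ for nonsmooth losses (Theorems 2 and 3).
- We prove that zero-respecting methods gain at most a constant factor unless $L\Delta/\epsilon^2$ is exponential in $M/\epsilon$ (Theorem 4).

Several ingredients are borrowed. The one-round lag comes from PipeDream-2BW [6], and the two local descent routines adapt [10] and [14]. Doubling a displacement and testing the result is the pattern move of Hooke and Jeeves [18]. The fact that a curve of bounded speed is nearly straight at most scales is classical in geometry [19], as is its proof by the parallelogram law (compare [20]). The new parts are the multiscale acceptance rule, its cost analysis, and the bounded-gradient hard instance.

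Section 2 fixes the setting, Section 3 describes DTVP, Section 4 states the theorems, and Section 5 concludes. The proofs are in the Supporting information. We report no experiments.

## 2 Background

A network with weights $w\in\mathbb R^p$ is split into $K$ consecutive modules. Its loss on a batch $\xi$ is $f(w,\xi)$, and fresh batches are i.i.d. We write $F(w)=\mathbb Ef(w,\xi)$ and assume $F(w^0)-\inf F\le\Delta$. Norms are Euclidean. The letters $C$ and $c$, and all $O(\cdot)$ terms, stand for absolute constants.

In the DTRP schedule, one batch may enter at each iteration. We call this opportunity a *slot*. Module $k$ runs the first forward pass of slot $t$ at iteration $t+k-1$ and stores its input. At iteration $t+2K-k-1$ it repeats the forward pass and runs the backward pass. If every module uses its block of the same vector $w$ in both passes, the slot returns exactly what BP returns at $w$.

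For a smooth loss we measure criticality by $\|\nabla F(w)\|$. For a Lipschitz loss, let $\partial_\delta F(w)$ be the closed convex hull of the gradients of $F$ at points of differentiability within distance $\delta$ of $w$. The Goldstein measure [13] is

$$G_\delta(w)=\min\{\|g\|:g\in\partial_\delta F(w)\}.$$

Throughout, $M$ bounds the batch gradients, $\epsilon\le M$ is the target accuracy, and $\mu=M/\epsilon\ge1$.

We write $\Pi$ for the projection onto the unit ball. It is the gradient of the Huber function $H$, where $H(z)=\|z\|^2/2$ for $\|z\|\le1$ and $H(z)=\|z\|-1/2$ otherwise.

## 3 Decoupled training with verified prediction

DTVP predicts weights at two ranges. At short range it commits to the weights in advance, which makes re-computation exact. At long range it extrapolates and tests the result.

### 3.1 Exact re-computation

Slots are grouped into *rounds* of $B\ge2K$ slots. The weights used in round $i$ depend only on the results of rounds up to $i-2$.

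This can be implemented on the schedule. The last slot of round $i-2$ returns to module 1 after $2K-2$ iterations, before round $i$ starts. Losses and partial sums of squared norms travel with the backward messages. The resulting scalars travel forward with the first slot of round $i$. All other operations below are linear and act separately on each module.

Each module therefore knows the weights of a slot before its first forward pass, and it reuses them in the second. We insert $O(1)$ empty rounds after each phase and each test defined below, to complete the scalar exchanges.

### 3.2 Phases and blocks

A *phase* starts at $x_0=w$ and moves a distance at most $h$. It returns an end point $x_S$, a score $a\ge0$ and a candidate output.

To *select* from a scored list, draw two independent uniform indices and keep the item with the smaller score. The indices are drawn in advance and do not affect the run.

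• **Smooth phase.** Put

$$S=\lceil\min\{\mu,L\Delta/\epsilon^2\}\rceil,\qquad \lambda=\frac{\epsilon}{1000L},\qquad h=S\lambda,\qquad B=2\max\{K,S\}.$$

Let $v_0$ be the mean of $\lceil10^6\mu^2\rceil$ fresh gradients at $x_0$, and then leave one round empty. In each subsequent round $t=1,\dots,S-2$, obtain $v_t$ by adding to $v_{t-1}$ the mean of $\nabla f(x_t,\xi)-\nabla f(x_{t-1},\xi)$ over $B/2$ fresh batches. Each of these batches occupies two slots. The weights are

$$d_t=v_{\max\{t-1,0\}},\qquad x_{t+1}=x_t-\lambda\, d_t/\|d_t\|\qquad(0\le t<S),$$

with no move if $d_t=0$. The score $a$ is the mean of the $\|d_t\|$. The candidate is selected from $x_0,\dots,x_{S-1}$ with scores $\|d_t\|$.

• **Nonsmooth phase.** Put

$$S=\lceil10^6\mu^2\rceil,\qquad h=\delta/2,\qquad \nu=\frac{h}{1000\mu},\qquad B=2K.$$

Start from $Z_{-1}=Z_0=0$. For $t=1,\dots,S$, set

$$\pi_t=\Pi(Z_{t-2}),\qquad x_t=x_{t-1}-\frac hS\pi_t,\qquad Z_t=Z_{t-1}+\frac{g_t}{M\sqrt S}.$$

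Here $g_t$ is the mean gradient of the fresh batches of round $t$, taken at $x_{t-1}+\tau_t(x_t-x_{t-1})+\nu\zeta_t$. The variables $\tau_t$ and $\zeta_t$ are independent and uniform on $[0,1]$ and $[-p^{-1/2},p^{-1/2}]^p$. The score is $a=\|\sum_tg_t\|/S$, and the candidate is $w$.

• **Block.** A block consists of $N$ consecutive phases. Its candidate is selected from their candidates, using their scores. The block *stalls* if the mean score satisfies $\bar a\le\epsilon/2$. We put

$$r=Nh,\qquad D=r\epsilon/4. \tag{1}$$

A block moves at most $r$. We will show that a block which does not stall lowers $F$ by at least $D$, unless its sampling error is large.

### 3.3 Verified weight prediction

A call of level $j$ must lower the loss by $2^jD$. It obtains half of this decrease recursively and predicts that the second half would repeat the same displacement. If the predicted weights are almost good enough, it moves there and makes up the shortfall with a call of lower level.

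An accepted prediction can increase the distance travelled per unit of decrease. We control this with a budget $b_j=2+j/J$ that grows slowly up to the top level $J$.

**Algorithm 1: $\mathrm{Leap}(j,w)$**

1. If $j=0$, run a block from $w$. If it stalls, stop training. Otherwise return its end point.
2. Put $i=j-1$ and $y=\mathrm{Leap}(i,w)$.
3. Put $u=(y-w)/(2^ir)$ and $s=b_j-\|u\|^2$. Let $q$ be the least integer with $2^{-q}\le s/32$.
4. Predict $z=2y-w$. If $q\le i$, run a *test*: average $f(z,\xi)-f(w,\xi)$ over $N$ fresh batches, and accept $z$ if the average is at most $-(2^j-\tfrac34\,2^{i-q})D$.
5. If $z$ was accepted, return $\mathrm{Leap}(i-q,z)$. Otherwise return $\mathrm{Leap}(i,y)$.

Section S1.1 shows that $1/J\le s\le3$ in every run, so step 3 is well defined.

To set the parameters, let $n_0=\Delta/(h\epsilon)$ and let $C_0\ge1$ be a large absolute constant. Let $J$ be the largest nonnegative integer with $16^J\le n_0/(C_0\mu^6)$, or $J=0$ if there is none. Put

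$$N=\lfloor4n_0/2^J\rfloor+1,\qquad Q=12\cdot2^J\exp\Big(-\frac{\sqrt J}{1200\mu}\Big). \tag{2}$$

Then $2^JD>\Delta$.

DTVP runs $\mathrm{Leap}(J,w^0)$ until a block stalls, the call returns, or more than $Q$ blocks have been run. It outputs the candidate of the last block.

### 3.4 Comparison with DTRP

In both methods a module performs at most two forward passes and one backward pass per iteration, and the input buffers are the same. DTVP adds $O(1)$ scalars to the messages of each round and sends some batches through the pipeline twice.

DTVP also stores one starting point for each pending call. This makes $O(1+J)$ weight-sized vectors, a number that is logarithmic in $n_0$ and independent of $K$.

## 4 Convergence analysis

We use two assumptions. The zero-mean assumption of [1] is not needed.

**Assumption A (bounded gradients).** Each $f(\cdot,\xi)$ is $M$-Lipschitz, and BP returns $\nabla f(w,\xi)$ for Lebesgue-almost every $w$.

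The second clause holds for ReLU networks [21].

**Assumption B (mean-square smoothness).** Each $f(\cdot,\xi)$ is differentiable, BP returns its gradient everywhere, and

$$\mathbb E\|\nabla f(w,\xi)-\nabla f(v,\xi)\|^2\le L^2\|w-v\|^2\quad\text{for all }w,v.$$

Assumption B holds whenever the batch gradients are $L$-Lipschitz, as in [1]. The method is given $M$ and $\Delta$, and also $L$ in the smooth case.

Call a test *accurate* if its average is within $2^{i-q}D/4$ of $F(z)-F(w)$. The first theorem is deterministic.

**Theorem 1.** *Let $F$ be $M$-Lipschitz and $J\ge1$, with $r$ and $D$ as in (1). Suppose that every block which returns moves at most $r$ and lowers $F$ by at least $D$, and that every test is accurate. Then $\mathrm{Leap}(J,w)$ starts at most*

$$Q=12\cdot2^J\exp\big(-\sqrt J/(1200\mu)\big)$$

*blocks. If it returns, it has lowered $F$ by at least $2^JD$.*

Without prediction, the same decrease is guaranteed only after $2^J$ blocks. The proof shows that both outcomes of a test are useful. An acceptance saves work. A rejection forces the trajectory to bend, which shortens its displacement and leaves more budget for later predictions.

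For $n\ge1$, define

$$\Gamma(n)=\exp\Big(\frac{\sqrt{\ln n}}{2400\,\mu}\Big).$$

**Theorem 2.** *Let Assumptions A and B hold, and let $0<\epsilon\le\min\{M,\sqrt{L\Delta}\}$. DTVP with smooth phases outputs $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$, using at most*

$$\frac{C}{\Gamma(L\Delta/\epsilon^2)}\Big[\Big(K+\frac M\epsilon\Big)\frac{L\Delta}{\epsilon^2}+\frac{M^2}{\epsilon^2}\Big] \tag{3}$$

*iterations.*

**Theorem 3.** *Let Assumption A hold, and let $0<\epsilon\le M$ and $0<\delta\le\Delta/\epsilon$. DTVP with nonsmooth phases outputs $\hat w$ with $\mathbb E\,G_\delta(\hat w)^2\le\epsilon^2$, using at most*

$$\frac{C}{\Gamma(\Delta/(\delta\epsilon))}\cdot\frac{KM^2\Delta}{\delta\epsilon^3} \tag{4}$$

*iterations.*

Both counts include empty rounds and tests, and neither depends on the dimension. Table 1 compares them with earlier bounds.

**Table 1.** Iteration bounds up to constants, with $n=L\Delta/\epsilon^2$ and $n_\delta=\Delta/(\delta\epsilon)$.

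| Loss | Method | Iterations |
|---|---|---|
| Smooth | DTRP [1], assuming zero-mean mismatch | $K^2\mu^2n$ |
| Smooth | SPIDER [10], run in rounds | $(K+\mu)n+\mu^2$ |
| Smooth | DTVP | $[(K+\mu)n+\mu^2]/\Gamma(n)$ |
| Nonsmooth | Method of [14], one batch at a time | $K\mu^2n_\delta$ |
| Nonsmooth | DTVP | $K\mu^2n_\delta/\Gamma(n_\delta)$ |

For a fixed problem and $\epsilon\to0$, bound (3) improves the exponent in [1] from $\epsilon^{-4}$ to $\epsilon^{-3}$ and removes $K$ from the leading term. That part follows from known techniques.

The advance beyond them is the factor $\Gamma$, which is present even for $K=1$. For fixed $\mu$, it grows faster than every power of $\ln n$. In particular, Theorem 3 shows that the $1/\delta$ dependence in [13, 14] is not optimal as $\delta\to0$ with the other parameters fixed.

The factor is large only when $\ln n\gg\mu^2$. The last theorem shows that an exponentially large $n$ is needed. Following [15], call a method *zero-respecting* if it starts at $0$ and uses only weights supported on coordinates where an earlier gradient was nonzero. DTVP with smooth phases and $w^0=0$ is such a method.

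**Theorem 4.** *Suppose that $n=L\Delta/\epsilon^2\ge C$ and $\mu\ge C\sqrt{\ln n}$. There is a noiseless loss satisfying Assumptions A and B, with $F(0)-\inf F\le\Delta$, on which every zero-respecting method needs at least $c\,n^{1-C/\mu}$ sequential stages of gradient evaluation to reach $\|\nabla F\|\le\epsilon$. A stage may contain any number of parallel evaluations. In particular, $\Omega(n)$ stages are needed when $\mu\ge C\ln n$.*

## 5 Conclusion

Under bounded gradients, verified weight prediction makes the cost of decoupled training sublinear in the loss gap, with or without smoothness. The guarantees concern DTVP, not the original EMA-Adam predictor, and the gain is asymptotic. We make no claim of a practical speedup.

Two questions remain open. For zero-respecting methods, sublinear behaviour starts somewhere between $\ln n\asymp\mu$ and $\ln n\asymp\mu^2$, and we have not located the threshold. We also do not know whether $\Gamma(n)$ can be replaced by a power of $n$.

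## Supporting information

### S1.1 Proof of Theorem 1

Put

$$\gamma=\frac1{600\mu\sqrt J},\qquad q_*=\lceil\log_2(32J)\rceil,\qquad \Lambda_j=(1+\gamma)^{\max\{j-q_*,0\}}.$$

Since $q_*+1\le7+\log_2J\le9\sqrt J$, we have

$$(1+\gamma)^{q_*+1}\le2. \tag{5}$$

Consider a completed call of level $j$ that goes from $w$ to $w'$ and uses $m$ blocks. Put $U=(w'-w)/(2^jr)$. We prove by induction on $j$ that

- (a) $\|U\|^2\le b_j$;
- (b) $F(w')\le F(w)-2^jD$;
- (c) $\Lambda_j\,m\le2^j(b_j-\|U\|^2)$.

The proof of (a) uses only that blocks move at most $r$. Thus (a) holds in every run, including runs with inaccurate tests.

For $j=0$ we have $\|U\|\le1$, $m=1$ and $b_0=2$, so all three claims hold.

Let $j\ge1$ and $i=j-1$. By (a) for the first sub-call, $1/J\le s\le3$. Hence $4\le q\le q_*$, and $\rho=2^{-q}$ satisfies

$$s/64<\rho\le s/32. \tag{6}$$

**Case 1: $z$ is accepted.** Let $u''$ be the normalized displacement of the call of level $i-q$. Then $U=u+\rho u''/2$. Both $u$ and $u''$ have norm at most $\sqrt3$, so

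$$\|U\|^2\le\|u\|^2+3\rho+\tfrac34\rho^2\le\|u\|^2+s/8.$$

Therefore $b_j-\|U\|^2\ge7s/8$, which proves (a).

The test is accurate, so $F(z)\le F(w)-(2^j-2^{i-q})D$. The second sub-call lowers $F$ by a further $2^{i-q}D$, which proves (b).

For (c), apply the induction hypothesis to both sub-calls, and then use (5) and (6):

$$\frac{\Lambda_jm}{2^j}\le(1+\gamma)\frac s2+(1+\gamma)^{q+1}\frac{3\rho}2\le\frac{3s}4+\frac{3s}{32}\le\frac{7s}8.$$

**Case 2: $z$ is not accepted.** Put

$$u'=\frac{w'-y}{2^ir},\qquad \beta=\|u-u'\|,\qquad s_1=b_i-\|u\|^2,\qquad s_2=b_i-\|u'\|^2.$$

Here $U=(u+u')/2$, and the parallelogram law gives

$$b_j-\|U\|^2=\frac{s_1+s_2}2+\frac{\beta^2}4+\frac1J. \tag{7}$$

This proves (a). Adding the decreases of the two sub-calls proves (b).

By induction, $\Lambda_im/2^j\le(s_1+s_2)/2$. If $j\le q_*$, then $\Lambda_j=\Lambda_i$, and (c) follows from (7).

If $j>q_*$, then $q\le i$, so the test was run and rejected $z$. By accuracy and (b),

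$$F(z)>F(w)-2^jD+\tfrac12\rho\,2^iD\ge F(w')+\tfrac12\rho\,2^iD.$$

On the other hand, $z-w'=2^ir(u-u')$. Since $F$ is $M$-Lipschitz and $Mr=4\mu D$,

$$F(z)-F(w')\le4\mu\beta\,2^iD.$$

Thus $\rho<8\mu\beta$, and (6) gives $s_1\le s\le512\mu\beta$. Also $s_2\le s_1+2\sqrt3\,\beta$. It follows that

$$\gamma\,\frac{s_1+s_2}2\le514\gamma\mu\beta\le\frac\beta{\sqrt J}\le\frac{\beta^2}4+\frac1J.$$

Together with (7), this proves (c).

**Counting blocks.** By (c) and (5), a completed call of level $j$ uses at most $6(2/(1+\gamma))^j$ blocks.

When a block starts, every earlier block belongs to the completed first sub-call of some pending call. These sub-calls have distinct levels below $J$. As $2/(1+\gamma)\ge3/2$, the number of blocks started so far is at most

$$1+6\sum_{j<J}\Big(\frac2{1+\gamma}\Big)^j\le12\Big(\frac2{1+\gamma}\Big)^J\le12\cdot2^Je^{-\gamma J/2}=Q.$$

The final assertion of the theorem is (b) with $j=J$. ∎

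### S1.2 Properties of a phase

Write $G=\|\nabla F\|$ in the smooth case and $G=G_\delta$ in the nonsmooth case. In both cases $G\le M$. Let $\mathbb E_{\rm sel}$ denote expectation over the selection indices only.

Suppose that $I$ is selected using scores $a_l\ge0$, and let $k_l\ge0$ be arbitrary numbers. Since $\min\{a_l,a_{l'}\}^2\le a_la_{l'}$ and $I$ is one of two independent uniform indices,

$$\mathbb E_{\rm sel}\,a_I^2\le(\operatorname{mean}_l a_l)^2,\qquad \mathbb E_{\rm sel}\,k_I\le2\operatorname{mean}_l k_l. \tag{8}$$

**Lemma 1.** *Under the assumptions of Theorem 2 or Theorem 3, the corresponding phase moves at most $h$. If $w^\circ$ is its candidate, there is a random variable $e\ge0$, determined by the run up to the end of the phase, such that*

$$F(x_S)\le F(x_0)-h(a-e),\qquad \mathbb E_{\rm sel}\,G(w^\circ)^2\le2a^2+4e^2, \tag{9}$$

$$\mathbb E[e^2\mid\text{history before the phase}]\le(\epsilon/100)^2,\qquad e\le C\mu^2\epsilon\ \text{ a.s.} \tag{10}$$

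*Proof.* The movement bound follows from the step lengths. All expectations below are conditional on the history before the phase.

**Smooth phase.** Dominated convergence gives $\nabla F=\mathbb E\nabla f$, and Jensen's inequality shows that $\nabla F$ is $L$-Lipschitz. The batches of each round are fresh, so $v_t-\nabla F(x_t)$ is a martingale. Hence

$$\mathbb E\|v_t-\nabla F(x_t)\|^2\le\frac{M^2}{10^6\mu^2}+\frac{SL^2\lambda^2}{B/2}\le2\cdot10^{-6}\epsilon^2.$$

Put $e_t=\|d_t-\nabla F(x_t)\|+L\lambda/2$, and let $e^2$ be the mean of the $e_t^2$. The one-step lag in $d_t$ adds at most $L\lambda$ to the error, so

$$(\mathbb Ee_t^2)^{1/2}\le(\sqrt2+\tfrac32)10^{-3}\epsilon.$$

Moreover, $\|v_t\|\le(1+2S)M$ and $S\le2\mu$. This proves (10).

Smoothness gives $F(x_{t+1})\le F(x_t)-\lambda(\|d_t\|-e_t)$. Summing over $t$ and using $\operatorname{mean}_te_t\le e$ gives the first part of (9). The second part follows from $G(x_t)^2\le2\|d_t\|^2+2e_t^2$ and (8).

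**Nonsmooth phase.** Let $F_\nu(x)=\mathbb EF(x+\nu\zeta_1)$. Then $|F_\nu-F|\le M\nu$, and $F_\nu$ is continuously differentiable with $\nabla F_\nu(x)=\mathbb E\nabla F(x+\nu\zeta_1)$. By Rademacher's theorem, Fubini's theorem and dominated convergence, $\nabla F=\mathbb E\nabla f$ almost everywhere.

Let $\bar g_t$ be the conditional mean of $g_t$ given the earlier rounds. The evaluation point has a conditional density, so

$$\bar g_t=\int_0^1\nabla F_\nu\big(x_{t-1}+\tau(x_t-x_{t-1})\big)\,d\tau,\qquad F_\nu(x_t)-F_\nu(x_{t-1})=-\frac hS\langle\bar g_t,\pi_t\rangle. \tag{11}$$

Every evaluation point is within $h+\nu\le\delta$ of $w$. Hence $\bar g_t\in\partial_\delta F(w)$.

The map $\Pi=\nabla H$ is 1-Lipschitz, and each increment of $Z$ has norm at most $S^{-1/2}$. Therefore

$$H(Z_t)\le H(Z_{t-1})+\frac{\langle g_t,\pi_t\rangle}{M\sqrt S}+\frac3{2S}.$$

Summing and using $H(Z_S)\ge\|Z_S\|-1/2$ gives

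$$\frac1S\sum_t\langle g_t,\pi_t\rangle\ge a-\frac{2M}{\sqrt S}. \tag{12}$$

Define

$$e=\frac1S\Big\|\sum_t(g_t-\bar g_t)\Big\|+\frac1S\Big|\sum_t\langle g_t-\bar g_t,\pi_t\rangle\Big|+\frac{2M}{\sqrt S}+\frac{2M\nu}h.$$

Equations (11) and (12) give the first part of (9). The second part follows from $G_\delta(w)\le\|\sum_t\bar g_t\|/S\le a+e$.

Both sums in $e$ are martingales whose increments have second moment at most $M^2$. Thus

$$(\mathbb Ee^2)^{1/2}\le4M/\sqrt S+2M\nu/h\le0.006\,\epsilon.$$

Finally, $e\le7M$. This proves (10). ∎

### S1.3 Proofs of Theorems 2 and 3

For a block, let $\bar e^2$ be the mean of $e^2$ over its $N$ phases. Equations (8) and (9) give

$$F(\text{end})\le F(\text{start})-r(\bar a-\bar e),\qquad \mathbb E_{\rm sel}\,G(\text{candidate})^2\le2\bar a^2+8\bar e^2. \tag{13}$$

**Accuracy when $J=0$.** There is one block. It lowers $F$ by at most $\Delta<D$, so $\bar a\le\epsilon/4+\bar e$. Hence

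$$\mathbb EG(\hat w)^2\le\epsilon^2/4+12\,\mathbb E\bar e^2\le\epsilon^2.$$

**Accuracy when $J\ge1$.** Call a block *accurate* if $\bar e\le\epsilon/10$. Within a block, the variables $e^2-\mathbb E[e^2\mid\text{history}]$ are martingale differences. By (10), their second moments are at most $C\mu^4\epsilon^4$. Chebyshev's inequality shows that, given the past, a block is inaccurate with probability at most $C\mu^4/N$.

In a test, claim (a) of Section S1.1 gives

$$|f(z,\xi)-f(w,\xi)|\le2\sqrt3\,M2^ir\le14\mu\,2^iD.$$

By (6), the tolerance of the test is at least $2^iD/(256J)$. Given the past, a test is therefore inaccurate with probability at most $C\mu^2J^2/N$.

The run contains at most $Q+1\le13\cdot2^J$ blocks. Each test directly follows a block, so there are no more tests than blocks. Using $N\ge n_0/2^J$ and $J^2\le4^J$, the probability that any block or test is inaccurate is at most

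$$\frac{C\mu^416^J}{n_0}\le\frac C{C_0\mu^2}\le\frac{0.4}{\mu^2},$$

provided that $C_0$ is large enough.

Suppose that all blocks and tests are accurate. By (13), each block that does not stall lowers $F$ by at least $0.4r\epsilon\ge D$. Theorem 1 shows that the block limit is never exceeded. It also shows that the top call cannot return, because $2^JD>\Delta$.

The run thus ends with an accurate stalled block, for which (13) gives $\mathbb E_{\rm sel}\,G(\hat w)^2\le0.58\epsilon^2$. The selection indices are independent of the run, and $G\le M$ always. Therefore

$$\mathbb EG(\hat w)^2\le0.58\epsilon^2+0.4M^2/\mu^2\le\epsilon^2.$$

**Number of iterations.** Put $n=L\Delta/\epsilon^2$ in the smooth case and $n=\Delta/(\delta\epsilon)$ in the nonsmooth case. Then $n_0=1000n/S$ and $n_0=2n$, respectively. In both cases $n_0\ge1$, $2^J\le n_0$ and $n\le\mu n_0$.

The choice of $J$ gives $n_0<16^{J+1}C_0\mu^6$. Hence $\ln n\le4J+\ln(16C_0\mu^7)$, and so

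$$\sqrt{\ln n}\le2\sqrt J+C\mu.$$

By (2), the number of phases is at most

$$(Q+1)N\le Cn_0\exp\big(-\sqrt J/(1200\mu)\big)\le Cn_0/\Gamma(n).$$

A test takes $O(N+B)$ iterations, which is at most a constant times the cost of a block.

A smooth phase takes $O(\mu^2+SK+S^2)$ iterations. Since $S\le2\mu$ and $n/S\le\max\{n/\mu,1\}$,

$$n_0(\mu^2+SK+S^2)\le C\big[(K+\mu)n+\mu^2\big].$$

This proves (3). A nonsmooth phase takes $O(K\mu^2)$ iterations, which proves (4). ∎

### S1.4 Proof of Theorem 4

We build a zero-chain in the sense of [15]. To keep its gradient small, we switch off each half of the chain while the other half is active.

**Construction.** Put $\omega=\mu/20\ge1$. For $a\le b$, let $\psi_{a,b}$ vanish near $-\infty$ and have derivative equal to $1$ on $[a,b]$, equal to $0$ outside $[a-1,b+1]$, and linear in between. Its range is $[0,b-a+1]$.

Let $\kappa(t)$ equal $1$ for $t\le0$, $\cos^2(\pi t/2)$ on $[0,1]$, and $0$ for $t\ge1$. Then $\kappa'$ is Lipschitz, and

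$$\kappa'^2\le\pi^2(1-\kappa^2). \tag{14}$$

Define

$$R_0=4,\qquad \ell_j=R_j^{2/3}+R_j/\omega,\qquad R_{j+1}=2R_j+2\ell_j+2.$$

We have $R_j\ge2^{j+2}$ and $R_{j+1}\le2R_j(1+2R_j^{-1/3}+1/\omega)$. Therefore

$$R_j\le C2^je^{j/\omega}. \tag{15}$$

We define $P_j:\mathbb R^{2^j}\to[0,R_j]$ recursively, starting from $P_0=\psi_{-1,2}$. For $x,x'\in\mathbb R^{2^j}$, let $y$ be the last coordinate of $x$, and set

$$P_{j+1}(x,x')=R_j+\alpha(y)\big(P_j(x)-R_j\big)+\tilde\alpha(y)P_j(x')+\psi_{2,\,3+2\ell_j}(y),$$

where

$$\alpha(y)=\kappa\Big(\frac{y-3}{\ell_j}\Big),\qquad \tilde\alpha(y)=\kappa\Big(\frac{3+2\ell_j-y}{\ell_j}\Big).$$

By induction, $P_j$ has the stated range and is nondecreasing in each coordinate. Its derivative in the last coordinate is at most $1$.

**Gradient bound.** Let $M_j=\sup\|\nabla P_j\|$. Write $A=\alpha$ when $y\le3+\ell_j$, and $A=\tilde\alpha$ otherwise. The other multiplier vanishes there, together with its derivative.

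The partial derivative of $P_{j+1}$ in $y$ is at most $|A'|R_j+2$. The remaining partial derivatives have joint norm at most $AM_j$. By (14),

$$\|\nabla P_{j+1}\|^2\le A^2M_j^2+(1-A^2)\,2\pi^2(R_j/\ell_j)^2+8.$$

Induction gives

$$M_j^2\le2\pi^2\min\{R_j^{1/3},\omega\}^2+8j. \tag{16}$$

In particular, $M_j\le CR_j^{1/3}$.

**Smoothness.** The gradient of $P_{j+1}$ is locally Lipschitz. Almost everywhere, its Hessian is the sum of three terms:

- $A$ times the Hessian of the active copy of $P_j$;
- one diagonal entry $\psi''(y)$, of size at most $1$;
- a remainder involving $A'$ and $A''$, of norm at most $C(M_j/\ell_j+R_j/\ell_j^2)\le CR_j^{-1/3}$.

Unroll this recursion along the active copies. The coordinates $y$ at different levels are distinct, so the diagonal terms, together with $P_0''$, have norm at most $2$. The remainders are bounded by a geometric series. Thus $\nabla P_j$ is $C$-Lipschitz, uniformly in $j$.

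**Large gradients.** Suppose that all coordinates are at least $-1$ and the last is at most $2$. We claim that some partial derivative of $P_j$ is at least $1$. This holds for $P_0$. For $P_{j+1}$ there are three cases.

- If $y\le2$, then $\alpha=1$, and the claim for $P_j(x)$ applies.
- If $2\le y\le3+2\ell_j$, then $\psi'(y)=1$.
- If $y\ge3+2\ell_j$, then $\tilde\alpha=1$, and the claim for $P_j(x')$ applies.

All other contributions to the partial derivatives are nonnegative, so the claim follows.

**Chain property.** Suppose that all coordinates of index at least $i$ vanish. We claim that all partial derivatives of index greater than $i$ vanish. For $P_0$ there is nothing to prove. For $P_{j+1}$ with $i\le2^j$, we have $y=0$, so $P_{j+1}=P_j(x)$ in a neighbourhood. For $i>2^j$, the relevant derivatives are $\tilde\alpha(y)$ times those of $P_j(x')$. Induction proves the claim.

**The loss.** Put

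$$\tilde F(x)=-P_j(x)+H(\min\{x,0\}),$$

with the minimum taken coordinatewise. The second term has gradient $\Pi(\min\{x,0\})$, which is 1-Lipschitz. Hence $\tilde F$ has the chain property, is $(M_j+1)$-Lipschitz, and has a $C_1$-Lipschitz gradient for an absolute constant $C_1\ge1$. Also $\tilde F(0)-\inf\tilde F\le R_j$.

Both terms of $\nabla\tilde F$ are coordinatewise nonpositive. If some coordinate of $x$ is below $-1$, the second term has norm $1$. Combining this with the large-gradient claim shows that $\|\nabla\tilde F(x)\|\ge1$ whenever the last coordinate of $x$ is zero.

Choose the largest $j$ with $R_j\le n/(4C_1)$, and set

$$F(w)=2\epsilon\sigma\,\tilde F(w/\sigma),\qquad \sigma=2C_1\epsilon/L.$$

Then $\nabla F$ is $L$-Lipschitz and the initial gap is at most $\Delta$. Since $j\le\log_2n$ and $\mu\ge C\sqrt{\ln n}$, inequality (16) gives

$$\|\nabla F\|\le2\epsilon\big(\sqrt2\,\pi\mu/20+\sqrt{8j}+1\big)\le M.$$

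By the chain property, a zero-respecting method gains at most one coordinate per stage. Until it reaches the last coordinate, $\|\nabla F\|\ge2\epsilon$. It therefore needs at least $2^j$ stages. Finally, $R_{j+1}>n/(4C_1)$ and (15) give $2^j\ge c\,n^{1-C/\mu}$. ∎
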